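# Trading Randomness for Rounds in Combinatorial Search

Claude

*Autonomous unpublished manuscript*

### Optimal Derandomization of Nonadaptive Algorithms, and Two Rounds for a Hidden Matching

**Abstract**

We consider problems in which a hidden member of a known finite class must be identified exactly, by queries that have at most $s$ possible answers. Suppose that a randomized nonadaptive algorithm identifies each member with probability at least $2/3$ using $q\ge 2$ queries. We prove that then, for every $k$, a deterministic $k$-round algorithm solves the problem with $O(q^{1+1/k}\log s+q\log q)$ queries in total. For all $k$ and $s$ and all large $q$, some problem attains this bound up to an absolute constant factor. We also show that a hidden matching on $n$ vertices can be learned in two deterministic rounds with $O(n\log n)$ edge-detecting queries. This is optimal up to a constant factor, and answers a question of Alon, Beigel, Kasif, Rudich and Sudakov. All bounds concern the number of queries. The deterministic algorithms are obtained by probabilistic arguments and are not explicit.

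## 1 Introduction

A laboratory that identifies an unknown object by pooled experiments wants few experiments, few rounds of waiting for results, and a protocol that never fails. These goals conflict. Alon, Beigel, Kasif, Rudich and Sudakov [2] found a sharp instance of the conflict while studying the closing of gaps in genome sequencing. In their model the hidden object is a matching on $n$ vertices, and an *edge-detecting query* asks whether a chosen set of vertices contains an edge.

They proved that a randomized algorithm learns the matching in one round with $O(n\log n)$ queries, whereas a deterministic one-round algorithm needs $\Omega(n^2)$. They also showed that extra rounds recover part of the loss: for $k\ge2$, a deterministic $k$-round algorithm needs only $O(kn^{1+1/(2(k-1))}\,\mathrm{polylog}\,n)$ queries. They asked for better $k$-round algorithms or for lower bounds.

Their results suggest a question about search problems in general. Can the randomness of a one-round algorithm always be replaced by additional rounds, and at what cost? We determine the worst-case cost up to a constant factor, for every number of rounds. We also answer the question about matchings.

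A *search problem* consists of a finite set $X$ of queries and a class $\mathcal C$ of functions from $X$ to a set of $s\ge2$ answers. One function $f\in\mathcal C$ is hidden, the answer to the query $x$ is $f(x)$, and the goal is to name $f$. Group testing, coin weighing, graph reconstruction and exact learning from membership queries all have this form. For a family of graphs with edge-detecting queries, $X$ consists of all sets of vertices and $s=2$.

A $k$-round algorithm asks its queries in at most $k$ batches, each of which may depend on the answers to the earlier ones. Let $D_k(\mathcal C)$ be the least worst-case total number of queries of a deterministic $k$-round algorithm, and let $D(\mathcal C)=\min_k D_k(\mathcal C)$. Let $R(\mathcal C)$ be the least number of queries of a randomized *nonadaptive* (one-round) algorithm that succeeds with probability at least $2/3$ for every $f\in\mathcal C$.

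If $R(\mathcal C)\le q$, then repetition and a union bound give $D_1(\mathcal C)=O(q\log|\mathcal C|)=O(q^2\log s)$. We know of no better general bound in the literature, even with unlimited rounds. Our main result is the following.

**Theorem 1.1** *Let $\mathcal C$ be a search problem with $s$ answers, and suppose that $R(\mathcal C)\le q$, where $q\ge2$. Then for every $k\ge1$,*
$$D_k(\mathcal C)=O\left(q^{1+1/k}\log s+q\log q\right),$$
*where the implied constant is absolute.*

Both terms are necessary.

**Theorem 1.2** *There are absolute constants $c>0$ and $q_0$ such that for all $q\ge q_0$, $s\ge2$ and $k\ge1$, some search problem $\mathcal C$ with $s$ answers satisfies $R(\mathcal C)\le q$ and*
$$D_k(\mathcal C)\ge c\left(q^{1+1/k}\log s+q\log q\right).$$
*For $s=2$ the problem can be taken to be a family of labelled graphs with edge-detecting queries.*

Thus for yes/no queries the worst-case cost of removing the randomness is $\Theta(q^2)$ queries in one round and $\Theta(q^{3/2})$ in two rounds. It falls to $\Theta(q\log q)$ at about $\log q/\log\log q$ rounds, and further rounds do not lower it. The assumption that the randomized algorithm is nonadaptive is essential. For a randomized algorithm with two rounds the loss can be quadratic, however many rounds the deterministic algorithm uses (Lemma 6.3).

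Nonadaptive algorithms are often analyzed by showing that the expected number of wrong candidates surviving a random sample is small. In that case the factor $\log q$ can be avoided. Write $f\triangle g=\{x\in X: f(x)\ne g(x)\}$, and for a weight function $\nu$ on $X$ write $\nu(U)=\sum_{x\in U}\nu(x)$.

**Theorem 1.3** *Suppose that $\nu:X\to[0,\infty)$ has total weight $q$, and that*
$$\sum_{g\in\mathcal C,\ g\ne f}e^{-\nu(f\triangle g)}\le\frac12\qquad\text{for every } f\in\mathcal C. \tag{1}$$
*Then $D(\mathcal C)\le 3q+\log|\mathcal C|+2$. In particular, $D(\mathcal C)=O(q)$ when $s=2$.*

Finally we return to matchings. In one round they are within logarithmic factors of the worst case allowed by Theorem 1.1. With a second round the gap disappears, and the same holds for Hamilton cycles and for all graphs of bounded degree.

**Theorem 1.4** *For $1\le d<n$, there is a deterministic two-round algorithm that learns any graph on $n$ vertices with maximum degree at most $d$, using $O(d^3n\log n)$ edge-detecting queries. Consequently, the deterministic $k$-round complexity of learning a matching is $\Theta(n\log n)$ for every $k\ge2$.*

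The proof of Theorem 1.1 has two parts. An entropy argument shows that if a set of queries leaves many candidates, then it misses a heavy set from a short list (Section 3). A resampling argument then shows how to hit the relevant heavy sets, round after round, for roughly the price of one random sample (Sections 4 and 5). The lower bounds are proved in Section 6, and Theorem 1.4 in Section 7.

We count queries only, and make no claim about running time. In particular, the deterministic algorithms of [2] are constructive and ours are not. We do not optimize constants. The symbol $\log$ denotes the logarithm in base 2, and entropy is measured with natural logarithms.

## 2 Related Work

Grebinski and Kucherov [10] learn a Hamilton cycle adaptively with $O(n\log n)$ queries, and Angluin and Chen [3] learn any graph adaptively with $O(\log n)$ queries per edge. For arbitrary graphs with $m$ edges, Abasi and Bshouty [1] give a deterministic two-round algorithm with $O(m^2\log n)$ queries, and a nearly matching lower bound. For matchings, the best earlier deterministic two-round bound known to us is the bound $(\frac54+o(1))n^{3/2}$ of [2]. Our first round uses a union bound over pairs of graphs, as in [1]. Our second round searches inside color classes, as in [2] and [3].

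For ordinary group testing, De Bonis, Gąsieniec and Vaccaro [9] showed that two deterministic rounds attain the counting bound up to a constant factor. De Bonis [8] studies two and three rounds when the defective set belongs to a prescribed family. Theorem 1.2 shows that for general search problems no fixed number of deterministic rounds matches one randomized round.

Bshouty [6] surveys exact learning of arbitrary classes. The general deterministic bounds of Hegedüs [13] and of Servedio and Gortler [18] multiply a combinatorial parameter by $\log|\mathcal C|$, and give a quadratic bound in our setting. The same factor appears in Montanaro's deterministic simulation of nonadaptive quantum learners [15]. Recent separations between adaptive quantum and classical learners are given in [4].

We borrow three further ideas. The greedy construction in Section 3 is modeled on the container method [14, 5, 17]. The procedure in Section 4 is the resampling of Moser and Tardos [16], and the observation that its output resembles a fresh sample is due to Haeupler, Saha and Srinivasan [11]. We prove the simple version that we need. The main example in Section 6 is a chain of encoded pointers, a familiar device in round hierarchies (see, e.g., [7]). In our chain each pointer also lists positions that are erased from the next codeword.

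## 3 Containers

Throughout this section $\mathcal C$ has $s$ answers and $R(\mathcal C)\le q$, where $q\ge2$. Let $Q$ be the random set of queries asked by the nonadaptive algorithm, and put
$$\mu(x)=3\Pr(x\in Q),\qquad \sigma=\log s,\qquad \lambda=\ln(qs).$$
Then $\mu(X)\le3q$, $\sigma\ge1$ and $\lambda\ge1$.

Run the algorithm on two distinct members $f$ and $g$ with the same coins. With probability at least $1/3$ it is correct on both, and then $Q$ meets $f\triangle g$. Hence
$$\mu(f\triangle g)\ge1\qquad\text{for all distinct } f,g\in\mathcal C. \tag{2}$$

For $f\in\mathcal C$, $U\subseteq X$ and $\rho\ge0$, consider the members that are close to $f$ outside $U$:
$$\mathcal B(f,U,\rho)=\{g\in\mathcal C:\ \mu((f\triangle g)\setminus U)\le\rho\}.$$

**Lemma 3.1 (Entropy)** $\ \ln|\mathcal B(f,U,\rho)|\le 3+\sigma\mu(U)+\lambda\rho$.

**Proof:** Write $\mathcal B=\mathcal B(f,U,\rho)$. Choose the hidden function $g$ uniformly from $\mathcal B$, independently of the coins. By Fano's inequality, the entropy of $g$ given the coins and the answers is at most $\ln2+\frac13\ln|\mathcal B|$. By subadditivity, the entropy of the answers given the coins is at most $\sum_x\Pr(x\in Q)H(g(x))$. This step uses the fact that $Q$ is independent of $g$. Therefore
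$$\frac23\ln|\mathcal B|\le\ln2+\frac13\sum_{x\in X}\mu(x)H(g(x)). \tag{3}$$

For $x\in U$ we use $H(g(x))\le\ln s\le\sigma$. For $x\notin U$, give weight 1 to the answer $f(x)$ and weight $1/(qs)$ to each other answer. The total weight is at most $1+1/q$. The entropy of $g(x)$ is at most its cross entropy with respect to the normalized weights, so
$$H(g(x))\le\frac1q+\lambda\Pr(g(x)\ne f(x)).$$
Moreover,
$$\sum_{x\notin U}\mu(x)\Pr(g(x)\ne f(x))=E\big(\mu((f\triangle g)\setminus U)\big)\le\rho.$$
Substituting in (3) gives $\ln|\mathcal B|\le\frac32\ln2+\frac12(\sigma\mu(U)+3+\lambda\rho)$, which implies the lemma. □

Define the *container* of $f$ and $U$ by
$$\mathcal K(f,U)=\mathcal B\big(f,U,\sigma\mu(U)/\lambda\big).$$
The next lemma places any set of candidates in a container whose size is controlled by a set of queries on which the candidates disagree. It also says that few such sets of queries need to be considered.

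**Lemma 3.2 (Container)** *For every $f\in\mathcal C$ there is a family $\mathcal U(f)$ of subsets of $X$ with the following properties.*

*(i) Every $U\in\mathcal U(f)$ satisfies $\mu(U)\ge1$ and $\ln|\mathcal K(f,U)|\le5\sigma\mu(U)$.*

*(ii) $\sum_{U\in\mathcal U(f)}e^{-9\lambda\mu(U)}\le1$.*

*(iii) If $f\in\mathcal V\subseteq\mathcal C$ and $|\mathcal V|\ge2$, then some $U\in\mathcal U(f)$ satisfies $U\subseteq\bigcup_{g\in\mathcal V}f\triangle g$ and $\mathcal V\subseteq\mathcal K(f,U)$.*

**Proof:** An *extension* of $U$ is a set $U\cup(f\triangle g)$ with $g\in\mathcal C\setminus\mathcal K(f,U)$. It strictly contains $U$. Let $\mathcal U(f)$ consist of all sets obtained from $\emptyset$ by one or more extensions. Note that $\mathcal K(f,\emptyset)=\{f\}$, by (2).

By (2), the first extension already has weight at least 1. Lemma 3.1 then gives
$$\ln|\mathcal K(f,U)|\le3+2\sigma\mu(U)\le5\sigma\mu(U),$$
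which proves (i).

For (iii), start with $U=\emptyset$. As long as $\mathcal V$ has a member outside $\mathcal K(f,U)$, use that member to extend $U$. At least one step is taken, since $|\mathcal V|\ge2$, and the process ends because $X$ is finite. The final set is as required.

For (ii), fix $U\in\mathcal U(f)\cup\{\emptyset\}$. For $g\notin\mathcal K(f,U)$ put
$$y(g)=\lambda\mu((f\triangle g)\setminus U).$$
By the definition of the container, $y(g)>\sigma\mu(U)$. Also $y(g)\ge1$: this follows from (2) if $U=\emptyset$, and from (i) otherwise.

Let $j\ge1$ be an integer, and suppose that some $g\notin\mathcal K(f,U)$ has $j\le y(g)<j+1$. Then $\sigma\mu(U)<j+1$, and all such $g$ belong to $\mathcal B(f,U,(j+1)/\lambda)$. By Lemma 3.1 their number is at most $e^{3+2(j+1)}\le e^{7j}$. Consequently
$$\sum_{g\notin\mathcal K(f,U)}e^{-9y(g)}\le\sum_{j\ge1}e^{-2j}<\frac12.$$
Extending $U$ by $g$ multiplies $e^{-9\lambda\mu(U)}$ by exactly $e^{-9y(g)}$. By induction, the sets obtained by exactly $t$ extensions contribute at most $2^{-t}$ to the sum in (ii). Summing over $t\ge1$ completes the proof. □

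## 4 Resampling

Let $\nu:X\to[0,\infty)$. Let $\pi$ be the distribution of the random set that contains each $x\in X$ independently with probability $1-e^{-\nu(x)}$. Such a set misses a given set $U$ with probability $e^{-\nu(U)}$.

Call a random set $S$ *$a$-dominated* if $\Pr(S=A)\le a\pi(A)$ for all $A\subseteq X$. In that case
$$E\big(2^{|S|}\big)\le a\prod_{x\in X}\big(2-e^{-\nu(x)}\big)\le a\,e^{\nu(X)}. \tag{4}$$
If $U$ is disjoint from $S$, to *resample* $U$ means to add each $x\in U$ to $S$ independently with probability $1-e^{-\nu(x)}$, using fresh coins.

**Lemma 4.1 (Resampling)** *Let $\mathcal W$ be a family of subsets of $X$ with $\sum_{U\in\mathcal W}e^{-\nu(U)}\le\theta<1$. Start from an $a$-dominated random set. At each step, according to any rule that depends on the past, either stop or resample a member of $\mathcal W$ that is disjoint from the current set. Then the process stops with probability 1, and the final set is $\frac a{1-\theta}$-dominated.*

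**Proof:** Let $p_t(A)$ be the probability that at least $t$ resamplings take place and that the set after $t$ resamplings is $A$. We show by induction that $p_t(A)\le a\theta^t\pi(A)$. For $t=0$ this is the assumption.

Suppose that resampling number $t+1$ is applied to $U$ and produces $A$. Then the previous set was $A\setminus U$, and the added points were exactly those of $A\cap U$. Let $\pi_U$ be the marginal of $\pi$ on subsets of $U$. By independence,
$$\pi(A\setminus U)\,\pi_U(A\cap U)=e^{-\nu(U)}\pi(A).$$
Hence
$$p_{t+1}(A)\le\sum_{U\in\mathcal W}p_t(A\setminus U)\,\pi_U(A\cap U)\le a\theta^t\pi(A)\sum_{U\in\mathcal W}e^{-\nu(U)}\le a\theta^{t+1}\pi(A).$$

The probability of $t$ or more resamplings is thus at most $a\theta^t$, which tends to zero. The final set equals $A$ with probability at most $\sum_{t\ge0}p_t(A)\le a\pi(A)/(1-\theta)$. □

## 5 The proofs of the derandomization theorems

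**Proof of Theorem 1.1:** We use the notation of Section 3. We may assume that $k\le\log q$. Indeed, a larger $k$ can be replaced by $\lfloor\log q\rfloor$, for which $q^{1/k}\le4$. Put
$$b=q^{1/k}\ge2,\qquad u_j=q/b^j\quad(0\le j\le k),\qquad \beta=9\lambda+5\sigma b+1,\qquad \nu=\beta\mu.$$
We build a tree of containers, attach a set of queries to each node, and let the algorithm walk down the tree.

**The tree.** A node $v$ at depth $j$ carries a class $\mathcal K_v\subseteq\mathcal C$ with
$$\ln|\mathcal K_v|\le5\sigma u_j. \tag{5}$$
The root carries $\mathcal C$. It satisfies (5), because Lemma 3.1 with $U=X$ and $\rho=0$ gives $\ln|\mathcal C|\le3+3\sigma q\le5\sigma q$.

Let $v$ have depth $j\le k-1$, and consider the pairs $(f,U)$ with $f\in\mathcal K_v$ and $U\in\mathcal U(f)$. Call such a pair *heavy* if $\mu(U)\ge u_{j+1}$, and *light* otherwise. Each light pair defines a child of $v$, which carries $\mathcal K(f,U)$. The child satisfies (5) by Lemma 3.2(i). Since $u_k=1$, a node at depth $k-1$ has no light pairs, and so has no children.

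By Lemma 3.2(ii) and (5), the number of children of $v$ is at most
$$|\mathcal K_v|\,e^{9\lambda u_{j+1}}\le e^{(5\sigma b+9\lambda)u_{j+1}}\le e^{\beta u_{j+1}}.$$
As $u_1+\dots+u_k\le q$, the tree has at most $ke^{\beta q}$ nodes.

Let $\mathcal W_v$ be the family of sets $U$ that occur in heavy pairs at $v$. The same two facts give
$$\sum_{U\in\mathcal W_v}e^{-\nu(U)}\le|\mathcal K_v|\,e^{-(\beta-9\lambda)u_{j+1}}\le e^{-u_{j+1}}<\frac12. \tag{6}$$

**The queries.** Define random sets $S_v$ from the root downward. At the root, start with a sample from $\pi$. At any other node, start with the set of its parent. As long as some member of $\mathcal W_v$ is disjoint from the current set, resample it. Let $S_v$ be the final set. It contains the set of the parent and meets every member of $\mathcal W_v$.

By (6) and Lemma 4.1, each $S_v$ is $2^k$-dominated. Therefore, by (4),
$$E\Big(\sum_v2^{|S_v|}\Big)\le ke^{\beta q}\cdot2^ke^{3\beta q}.$$
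Fix an outcome in which the sum is at most this bound. Then every node satisfies
$$|S_v|\le6\beta q+2k=O\left(q^{1+1/k}\log s+q\log q\right). \tag{7}$$

**The algorithm.** Before round $j+1$ the algorithm is at a node $v$ of depth $j$. It has asked exactly the queries of the parent of $v$ (none if $v$ is the root), and every member consistent with the answers lies in $\mathcal K_v$.

In round $j+1$ it asks the remaining queries of $S_v$. Let $\mathcal V\subseteq\mathcal K_v$ be the set of members that are still consistent. If $|\mathcal V|=1$, the algorithm stops. Otherwise it picks any $f\in\mathcal V$, and a set $U$ as in Lemma 3.2(iii). All members of $\mathcal V$ agree on $S_v$, so $U$ is disjoint from $S_v$. Hence $U\notin\mathcal W_v$, and the pair $(f,U)$ is light. The algorithm moves to the corresponding child, whose container includes $\mathcal V$.

Nodes at depth $k-1$ have no children, so the algorithm stops within $k$ rounds. The queries of all the rounds together form a single set $S_v$, and (7) completes the proof. □

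Under hypothesis (1) no containers are needed. It suffices to resample the disagreement set of the two farthest candidates.

**Proof of Theorem 1.3:** Use Section 4 with the weight function $2\nu$. Draw an initial set from $\pi$ and ask its queries. As long as at least two members are consistent with the answers, choose distinct consistent members $g,h$ that maximize $\nu(g\triangle h)$, resample $g\triangle h$, and ask the added queries. This step is legal, since $g$ and $h$ agree on every query asked so far.

Fix the hidden function $f$. It is always consistent, so each chosen pair satisfies
$$2\nu(g\triangle h)\ge\nu(f\triangle g)+\nu(f\triangle h).$$
Let $\mathcal W_f$ be the family of all sets $g\triangle h$, with $g\ne h$, for which this inequality holds. Separating the unordered pairs that contain $f$ from those that do not, we obtain from (1) that
$$\sum_{U\in\mathcal W_f}e^{-2\nu(U)}\le\sum_{\{g,h\}}e^{-\nu(f\triangle g)}e^{-\nu(f\triangle h)}\le\frac12+\frac12\cdot\frac14=\frac58.$$
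By Lemma 4.1 the algorithm stops with probability 1, and the set $S_f$ of all its queries is $\frac83$-dominated.

Now use the same coins for all $f$. By (4),
$$E\Big(\sum_{f\in\mathcal C}2^{|S_f|}\Big)\le\frac83|\mathcal C|e^{2q}.$$
Fix coins for which all runs stop and the sum is at most this bound. The resulting deterministic algorithm asks at most $3q+\log|\mathcal C|+2$ queries.

For the last assertion, let $s=2$ and $|\mathcal C|\ge2$, so that $q\ge\ln2$ by (1). Take each $x$ independently with probability $1-e^{-\nu(x)}$. By (1) and Markov's inequality, with probability at least $1/4$ this set has at most $4q$ points and distinguishes a given $f$ from all other members. Some set of at most $4q$ queries therefore identifies at least a quarter of $\mathcal C$. Hence $\log|\mathcal C|\le4q+2$. □

For example, Haviv and Regev [12] show that Boolean functions of $n$ variables with at most $t$ nonzero Fourier coefficients can be identified from $O(nt\log t)$ uniform samples. Their proof verifies (1) for a uniform weight function. Theorem 1.3 turns it into a deterministic adaptive algorithm with $O(nt\log t)$ membership queries.

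## 6 Lower bounds

We give three constructions, which cover different ranges of the parameters. We use the standard estimates that a binomial variable with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$, and above $2a$ with probability at most $e^{-a/3}$.

In the first construction the hidden function is a chain of codewords. Each codeword specifies where the next one lies and which of its positions are erased. A random sample decodes the whole chain. Against a deterministic algorithm, the erased positions can be chosen to be exactly those already queried.

**Lemma 6.1 (Chain)** *Let $t,k\ge1$ be integers, and let $b$ and $w$ be powers of 2 with $b\ge16$, $b^k\le w$ and $tb\ge\log(2w)$. There is a search problem with answers in $\mathbb F_2^t$ for which $R\le256w$ and $D_k>tbw/16$.*

**Proof:** Put $N=tbw$ and $X=\{1,\dots,2N\}$. Define
$$n_1=N,\qquad n_i=tb^{k+2-i}\quad(2\le i\le k+1),\qquad d_i=\frac{2n_i}{tb}\quad(1\le i\le k+1).$$
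Then $n_{i+1}$ divides $n_i$, and $tb\le n_{i+1}\le n_i/b$. The $d_i$ are distinct positive even integers. Cut $X$ into consecutive intervals of length $n_i$, and call them *$i$-blocks*. For each $i$ there are at most $2w$ of them.

An *$i$-message* is a $t\times d_i$ matrix over $\mathbb F_2$. For $i\le k$ it has
$$td_i=2n_i/b\ge2n_{i+1}\ge n_{i+1}+\log(2w)$$
entries. We can therefore fix an injective encoding, by $i$-messages, of the pairs that consist of an $(i+1)$-block and a subset of it.

For each $i$, fix vectors $a_{i,1},\dots,a_{i,n_i}\in\mathbb F_2^{d_i}$ such that every proper subspace contains at most $3n_i/4$ of them. Random vectors have this property with positive probability. Indeed, by Hoeffding's inequality a given hyperplane violates it with probability at most $e^{-n_i/8}$, and there are fewer than $2^{d_i}\le2^{n_i/8}$ hyperplanes.

A member of $\mathcal C$ is specified by the following data:

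- pairwise disjoint blocks $I_1,\dots,I_{k+1}$, where $I_i$ is an $i$-block and $I_1=\{1,\dots,N\}$;
- erased sets $M_i\subseteq I_i$ with $|M_i|\le n_i/8$, where $M_1=\emptyset$;
- an arbitrary $(k+1)$-message $Z_{k+1}$.

For $i\le k$, let $Z_i$ be the message that encodes $(I_{i+1},M_{i+1})$. The value of the function at the $j$th point of $I_i$ is $Z_ia_{i,j}$, provided that this point is not in $M_i$. All other values are 0.

**The randomized algorithm.** Ask $256w$ independent uniform points of $X$, and fix the hidden function. Call $i$ *good* if the vectors $a_{i,j}$ that belong to sampled points of $I_i\setminus M_i$ span $\mathbb F_2^{d_i}$. If all $i$ are good, we recover $Z_1,Z_2,\dots,Z_{k+1}$ in turn, since each message reveals the next block and its erased set.

As long as the vectors for $i$ do not span, the next sample raises their rank with probability at least
$$\frac{n_i/4-n_i/8}{2N}=\frac{d_i}{32w}.$$
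So the probability that $i$ is not good is at most the probability that a binomial variable with mean $8d_i$ is below $d_i$. This is at most $e^{-d_i}$. The total failure probability is at most $\sum_{j\ge1}e^{-2j}<1/3$.

**The adversary.** Consider a deterministic $k$-round algorithm that never asks more than $N/16$ queries in total. The adversary maintains the following conditions before round $i$.

(a) The pairs $(I_1,M_1),\dots,(I_i,M_i)$ are fixed, and $M_i$ is the set of points of $I_i$ asked so far.

(b) All answers given inside $I_1\cup\dots\cup I_{i-1}$ agree with the values determined by these pairs. All other answers were 0.

These conditions hold for $i=1$. Once the queries of round $i$ are announced, let $A$ be the set of all points asked in rounds $1,\dots,i$. The complement of $I_1\cup\dots\cup I_i$ is a union of $(i+1)$-blocks, and it has at least $N-2N/b\ge N/2$ points. Since $|A|\le N/16$, one of these blocks has at most one eighth of its points in $A$. Choose it as $I_{i+1}$, and put $M_{i+1}=A\cap I_{i+1}$.

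This choice fixes $Z_i$, and hence all values on $I_i$. These values are 0 on $M_i$, in agreement with the earlier answers. The adversary answers according to the fixed values on $I_1\cup\dots\cup I_i$, and answers 0 elsewhere. Conditions (a) and (b) now hold for $i+1$.

After round $k$, every queried point of $I_{k+1}$ is erased, so every choice of $Z_{k+1}$ is consistent with the answers. The zero matrix and a nonzero matrix give different functions. Indeed, the kernel of a nonzero matrix is a proper subspace, which omits at least $n_{k+1}/4>|M_{k+1}|$ of the vectors. Thus the algorithm has not identified the hidden function. □

The next construction is the usual random example for the integrality gap of set cover.

**Lemma 6.2** *For every sufficiently large integer $w$ there is a search problem with two answers for which $R\le48w$ and $D\ge\frac14w\ln w$.*

**Proof:** Let $|X|=w^3$. Choose $w^2$ random subsets $A_i$ of $X$, putting each point in each set independently with probability $1/w$. With probability tending to 1, every $A_i$ has at least $w^2/2$ points, and any two of the sets share at most $2w$ points.

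A fixed set $T$ of $\lfloor\frac14w\ln w\rfloor$ points is disjoint from $A_i$ with probability at least $e^{-2|T|/w}\ge w^{-1/2}$. Divide the sets $A_i$ into two nearly equal groups. The probability that $T$ meets every set of some group is at most $2\exp(-w^{3/2}/3)$, and there are at most $\exp(w\ln^2w)$ choices of $T$. We may therefore fix the sets so that the size bounds hold and every such $T$ misses at least two of them.

Let $\mathcal C$ consist of the indicator functions of these sets. An adversary who always answers 0 shows that $D(\mathcal C)\ge\frac14w\ln w$.

Now ask $48w$ independent uniform points. The expected number that fall in the hidden set is at least 24, so at least three do, except with probability at most $e^{-3}$. The first three are independent uniform points of the hidden set. The probability that some other $A_j$ contains all three is at most $w^2(4/w)^3=64/w$. Hence $R(\mathcal C)\le48w$ for large $w$. □

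**Lemma 6.3** *For all integers $w,t\ge2$ there is a search problem with answers in $\mathbb F_2^t$ for which $R\le2w$ and $D\ge w\lfloor t/2\rfloor$. There is also a problem with two answers and $D\ge w\lfloor w/2\rfloor$ that a randomized two-round algorithm solves with $3w$ queries and success probability at least $3/4$.*

**Proof:** Let $X$ consist of $w$ disjoint parts of size $t$. For each set $A$ of at least $t/2$ points within one part, define a function as follows. Its value outside $A$ is 0. Its value at each point of $A$ is the characteristic vector of $A$ in its part.

Asking two independent random points of each part reveals $A$ with probability at least $3/4$. On the other hand, suppose that fewer than $w\lfloor t/2\rfloor$ queries have been asked and all were answered 0. Then some part has at least $\lceil t/2\rceil+1$ unasked points, so at least two functions are consistent.

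For the second problem take $t=w$ and replace every nonzero value by 1. The lower bound is unchanged. The first round finds the part containing $A$ with probability at least $3/4$, and the second round asks all the points of that part. □

**Proof of Theorem 1.2:** Put $t=\lfloor\log s\rfloor$. Let $w$ be the largest power of 2 with $256w\le q$, and let $b\ge1$ be the largest power of 2 with $b^k\le w$. Then $t\ge\frac12\log s$, $w>q/512$ and $b>q^{1/k}/1024$. It therefore suffices to find a problem with at most $2^t$ answers, $R\le256w$ and
$$D_k=\Omega(tbw+w\log w).$$

Case 1: $tb<\log(2w)$. The second term dominates up to a constant factor, and Lemma 6.2 applies.

Case 2: $tb\ge\log(2w)$ and $b\ge16$. The first term dominates, and Lemma 6.1 applies.

Case 3: $tb\ge\log(2w)$ and $b<16$. The required bound is $\Omega(tw)$, and $t\ge2$ because $q$ is large. Lemma 6.3 applies.

Finally, every problem with answers 0 and 1 is equivalent to a problem about hidden graphs. For $f\in\mathcal C$, take the complete graph on $X$, add a vertex $z$, and join $z$ to $x$ exactly when $f(x)=1$. The edge-detecting query $\{z,x\}$ returns $f(x)$, and every other query has an answer that does not depend on $f$. So $R$ and all the $D_k$ are unchanged. □

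## 7 Two rounds for matchings and other graphs of bounded degree

In this section we prove Theorem 1.4. Let $V$ be the set of $n$ vertices, and put $m=dn$ and $r=\lceil\sqrt m\rceil$. The hidden graph has at most $m/2$ edges, and $d\le\sqrt m$.

The first round may leave many pairs undecided. We show that all but $O(m)$ of them touch a set of $O(\sqrt m)$ vertices. These vertices can then be treated one by one.

**Lemma 7.1** *There is a family $\mathcal F$ of at most $\lceil1000\,m\ln n\rceil$ subsets of $V$ with the following property. Let $G$ and $H$ be edge-disjoint graphs on $V$, where $G$ has maximum degree at most $d$, and $H$ has exactly $m$ edges and maximum degree at most $r$. Then some member of $\mathcal F$ contains an edge of $H$ and no edge of $G$.*

**Proof:** Let $F$ contain each vertex independently with probability $p=1/(12\sqrt m)$. Fix $G$, $H$ and an edge $e$ of $H$. At most $2(r+d)\le6\sqrt m$ other edges of $G\cup H$ meet $e$, and at most $3m/2$ are disjoint from it. So the probability that $e$ is the only edge of $G\cup H$ inside $F$ is at least
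$$p^2\Big(1-6\sqrt m\,p-\frac{3m}2p^2\Big)=\frac{47}{96}p^2.$$
These events are disjoint for different $e$. Hence $F$ contains an edge of $H$ and no edge of $G$ with probability at least $\frac{47}{96}mp^2>1/300$.

There are at most $n^{3m}$ pairs $(G,H)$. A family of $\lceil1000\,m\ln n\rceil$ independent copies of $F$ therefore fails with probability at most $n^{3m}n^{-10m/3}<1$. □

**Proof of Theorem 1.4:** In the first round ask the members of $\mathcal F$. Let $G$ be the hidden graph, and let $P$ be the graph of all pairs that lie in no query answered "no". Then $G\subseteq P$.

Every subgraph of $P$ with maximum degree at most $r$ has fewer than $3m/2$ edges. Otherwise it would contain a graph $H$ with $m$ edges that is edge-disjoint from $G$. By Lemma 7.1, some query answered "no" would then contain an edge of $H$, contrary to the definition of $P$.

Choose a maximal subgraph $P'$ of $P$ with maximum degree at most $r$, and let $B$ be the set of its vertices of degree exactly $r$. Then
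$$|B|\le3m/r\le3\sqrt m.$$
By maximality, every edge of $P$ with both ends outside $B$ belongs to $P'$. Thus $P-B$ has fewer than $3m/2$ edges and maximum degree less than $r$. Color it properly with color classes $V_1,\dots,V_r$. Each class is independent in $G$.

We also use a standard superimposed code. This is a family $\mathcal A$ of $O(d^2\log n)$ subsets of $V$ such that, for any vertex $u$ and any set of at most $d$ other vertices, some member of $\mathcal A$ contains $u$ and none of the others. Random sets of density $1/(d+1)$ provide such a family: each of them meets a given requirement with probability at least $1/(e(d+1))$, and there are at most $n^{d+1}$ requirements.

In the second round ask:

- every edge of $P-B$;
- every pair of vertices of $B$;
- the set $\{v\}\cup(A\cap V_i)$, for all $v\in B$, $1\le i\le r$ and $A\in\mathcal A$.

The first two groups determine the edges of $G$ with no end in $B$ and those with both ends in $B$. A query of the third group is answered "yes" exactly when $A\cap V_i$ contains a neighbor of $v$. By the choice of $\mathcal A$, a vertex $u\in V_i$ is adjacent to $v$ if and only if all queries of this group that contain both $u$ and $v$ are answered "yes". So $G$ is determined.

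The second round has at most
$$\frac{3m}2+\frac{9m}2+|B|\,r\,|\mathcal A|\le6m+3m|\mathcal A|=O(d^3n\log n)$$
queries, and the first round has $O(dn\log n)$.

For matchings take $d=1$. There are $2^{\Omega(n\log n)}$ matchings on $n$ vertices, so $\Omega(n\log n)$ queries are necessary with any number of rounds. □

## 8 Open Problems

- Find an explicit deterministic two-round algorithm that learns a hidden matching with $O(n\log n)$ queries.
- The graph families in Theorem 1.2 are not closed under isomorphism. Determine the best form of Theorem 1.1 for families that are.
- Decide whether a version of Theorem 1.1, with an additional factor polylogarithmic in $|X|$, holds when the nonadaptive algorithm is quantum.
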